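\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Proposition}{Proposition}[section]
\def\X{\mathbf{X}}
\def\M{\mathbf{M}}
\def\S{\mathbf{S}}
\def\Q{\mathbf{Q}}
\def\one{\mathbf{1}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\DeclareMathOperator{\dis}{dis}
\DeclareMathOperator{\agr}{agr}
\DeclareMathOperator{\nt}{nt}
\DeclareMathOperator{\LP}{LP}
\DeclareMathOperator{\vc}{vc}

\begin{document}

\title{Ranking Guarantees for Low-rank Pairwise Comparison Matrices\\ with Non-transitivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Low-rank skew-symmetric matrices are a standard model for comparisons that contain preference cycles. Once such a matrix has been recovered, one would like to know how non-transitive it is, which comparisons are responsible, and which ranking loses the least. These are forms of the weighted feedback arc set problem, whose best known approximation factor for $N$ items is $O(\log N\log\log N)$. We prove that low rank removes the dependence on $N$. For a matrix of rank $2r$, it suffices to solve the standard linear relaxation and discard every comparison with a positive variable. The resulting ranking is optimal up to a factor polynomial in $r$, and the amount of non-transitivity is certified, up to such a factor, by cycles whose length is polynomial in $r$. The algorithm does not need to know $r$, and its guarantee tolerates additive errors and arbitrary sign changes. We also show that a constant factor is the most one can expect. The problem is solved by sorting at rank two, but at rank four it has no polynomial-time approximation scheme unless $\mathrm{P}=\mathrm{NP}$.
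\end{abstract}

\section{Introduction}

A pairwise comparison matrix $\X\in\R^{N\times N}$ records, for every two of $N$ items, which one is preferred and by how much. Such matrices summarize elections, competitions and user ratings. If $\X=\bm s\one^\top-\one\bm s^\top$ for a score vector $\bm s$, then sorting the scores gives a ranking that agrees with every comparison~\cite{gleich}. To allow for preference cycles, Yang and Wakin~\cite{yang} proposed the model
\begin{equation}
\X=\S\Q^\top-\Q\S^\top,\qquad \S,\Q\in\R^{N\times r},
\label{eq:model}
\end{equation}
which describes all skew-symmetric matrices of rank at most $2r$. Closely related models appear in~\cite{chen,balduzzi}. Li and Wakin~\cite{li} let $\S$ vary with time and studied the recovery of the current matrix from incomplete noisy data. Their motivation was to detect non-transitivity and to keep the information that a single ranking would destroy.

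Recovering the matrix does not complete that task. Cardinal non-transitivity is a least-squares residual and is easy to measure~\cite{jiang}. Ordinal non-transitivity, the presence of preference cycles, is harder. An arbitrarily small error can create a cycle, so the stable question is how much comparison weight must be given up to remove all cycles. This amount is also the loss of the best ranking, and computing it is the weighted \emph{feedback arc set} problem. For the margin matrix of an election, the optimal rankings are those of Kemeny~\cite{kemeny}, which are NP-hard to find even for three voters~\cite{peters,madarasi}.

For general weights, the best known approximation factor is $O(\log N\log\log N)$~\cite{seymour,even}, and no constant is possible under the Unique Games Conjecture~\cite{guruswami}. Better results are known when the comparisons are uniformly dense. Tournaments admit a constant factor~\cite{ailon} and an approximation scheme~\cite{kms}, and bipartite tournaments admit a constant factor~\cite{vanzuylen}. The entries of a low-rank matrix, however, can vanish or can range over many orders of magnitude, so these results do not apply to~\eqref{eq:model}. The closest work on low-rank comparisons is that of Rajkumar, Veerathu and Mir~\cite{rajkumar}, who give a polynomial-time algorithm for the unweighted problem on the sign pattern of a matrix of rank two. We are not aware of an earlier approximation factor independent of $N$ for the weighted problem at any rank above two.

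{\bf Contribution.} We prove that the support of every optimal solution of the standard linear relaxation has weight at most $O(r^{25})$ times the value of the relaxation. This gives a constant-factor approximation at every fixed rank, with a running time that is polynomial regardless of the rank. The proof also shows that short cycles account for the non-transitivity of a low-rank matrix. We complement these results by showing that the problem is APX-hard at every fixed $r\ge2$, and strongly NP-hard as soon as one rank-two term is added to the transitive model.

{\bf Organization.} Section~\ref{sec:prob} defines the problem and the algorithm. Section~\ref{sec:main} states the guarantees, and Section~\ref{sec:hard} states the computational limits. Section~\ref{sec:conc} lists open questions. The proofs are in the appendices.

{\bf Notation.} Vectors and matrices are boldface, and $[N]=\{1,\dots,N\}$. We write $\|\X\|_1=\sum_{i,j}|X_{ij}|$, and $M_e=M_{ij}$ for an arc $e=(i,j)$. A \emph{cycle} $\gamma$ is a simple directed cycle, and $|\gamma|$ is its number of arcs. Entropy and mutual information are denoted by $H$ and $I$, with natural logarithms. The letters $C,c,C_1,\dots$ denote positive numerical constants, whose values may change between occurrences.

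\section{Problem Formulation}
\label{sec:prob}

Let $\X$ be skew-symmetric. Its \emph{preference graph} has an arc $e=(i,j)$ of weight $w_e=X_{ij}$ whenever $X_{ij}>0$, meaning that $i$ is preferred to $j$. A ranking $\pi$ \emph{violates} this arc if it places $j$ above $i$. Let $\dis_{\X}(\pi)$ be the total weight of the violated arcs.

\begin{Definition}
The \emph{non-transitivity} of $\X$ is $\nt(\X)=\min_\pi\dis_{\X}(\pi)$.
\end{Definition}

Equivalently, $\nt(\X)$ is the least weight of a set of arcs that meets every cycle. It is stable under errors, since for all skew-symmetric $\X,\X'$ and all $\pi$,
\begin{equation}
|\dis_{\X}(\pi)-\dis_{\X'}(\pi)|\le\tfrac12\|\X-\X'\|_1 .
\label{eq:lip}
\end{equation}
Minimizing $\dis_{\X}$ is the same as maximizing the agreement
\[
\agr_{\X}(\pi)=\sum_{i\text{ above }j}X_{ij}=\tfrac12\|\X\|_1-2\dis_{\X}(\pi).
\]
Lower bounds on $\nt(\X)$ come from exhibiting cycles.

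\begin{Definition}
A \emph{cycle packing} assigns numbers $y_\gamma\ge0$ to the cycles so that $\sum_{\gamma\ni e}y_\gamma\le w_e$ for every arc $e$. Its \emph{value} is $\sum_\gamma y_\gamma$.
\end{Definition}

By duality, the largest value of a packing equals
\begin{equation}
\LP(\X)=\min\Big\{\sum_ew_ex_e:\ \bm x\ge0,\quad\sum_{e\in\gamma}x_e\ge1\text{ for every cycle }\gamma\Big\},
\label{eq:lp}
\end{equation}
and $\LP(\X)\le\nt(\X)$. For rational input, this program can be solved exactly in polynomial time, because a violated constraint is found by a shortest path computation. We study the following procedure.

\medskip
\noindent{\bf Support rounding.} Compute any optimal solution $\bm x$ of~\eqref{eq:lp}. Delete every arc with $x_e>0$. Output a topological order $\widehat\pi$ of the remaining graph.
\medskip

The remaining graph is acyclic because $\bm x$ is feasible. Writing $W=\sum_{e:\,x_e>0}w_e$ for the deleted weight, we have
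\begin{equation}
\LP(\X)\le\nt(\X)\le\dis_{\X}(\widehat\pi)\le W.
\label{eq:chain}
\end{equation}
For general matrices, $W/\LP(\X)$ can be as large as $N$.

\section{Theoretical Ranking Guarantees}
\label{sec:main}

Our main theorem says that at fixed rank, the four quantities in~\eqref{eq:chain} agree up to a constant factor. Only the magnitudes of the entries matter, and they need only be close to those of a low-rank matrix.

\begin{Theorem}
\label{thm:main}
Let $\X$ be any skew-symmetric matrix and $\bm x$ any optimal solution of~\eqref{eq:lp}. For every $d\ge1$ and every $\M\in\R^{N\times N}$ of rank at most $d$,
\[
W\le\max\big\{Cd^{25}\LP(\X),\ 4\eta\big\},\qquad\text{where}\quad\eta=\sum_{i\ne j}\big||X_{ij}|-|M_{ij}|\big|.
\]
In particular, if $\X$ has the form~\eqref{eq:model}, then support rounding returns a ranking with
\[
\dis_{\X}(\widehat\pi)\le Cr^{25}\LP(\X)\le Cr^{25}\nt(\X).
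\]
\end{Theorem}

The proof is given in Appendices~\ref{app:key} and~\ref{app:main}. It requires no incoherence, no bound on the entries, and no knowledge of $d$ or $\M$. Since signs are unrestricted, the theorem covers a matrix of the form~\eqref{eq:model} in which an adversary has reversed any set of comparisons. It also covers tournaments ($\M=\one\one^\top$) and multipartite tournaments with at most $d$ parts, although for tournaments and bipartite tournaments the constants in~\cite{ailon,kms,vanzuylen} are far better.

We have not optimized the exponent, and the constant from the proof is large. The point of the bound is that it does not involve $N$. Some dependence on $r$ is necessary: a single cycle of unit weights on $2r+1$ items has rank at most $2r$, and the uniform solution of~\eqref{eq:lp} is optimal with $W=(2r+1)\LP(\X)$.

The idea of the proof is as follows. By complementary slackness, $W/\LP(\X)$ is the average number of deleted arcs on a cycle of an optimal packing. If a cycle has many deleted arcs, low rank forces it to have many heavy chords, and optimality forces those chords to be deleted too. Their weight would then exceed $W$, unless many cycles share the same chords. The main work is to exclude such sharing, which we do by choosing a packing of maximum entropy.

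The same argument shows that long cycles are not needed to certify non-transitivity.

\begin{Theorem}
\label{thm:short}
If $\X$ has the form~\eqref{eq:model}, then there is a cycle packing of value at least $\LP(\X)/4$ that uses only cycles with at most $Cr^{25}$ items. Consequently, if a set of arcs of total weight $b$ meets all such cycles, then $\nt(\X)\le Cr^{25}b$.
\end{Theorem}

The second statement is a weighted, low-rank counterpart of theorems of Chudnovsky, Seymour and Sullivan~\cite{css} and of Fox, Keevash and Sudakov~\cite{fks}. They bound the feedback arc set of a digraph without short cycles by its number of non-adjacent pairs.

Finally, any recovery guarantee for the time-varying model of~\cite{li} now becomes a ranking guarantee.

\begin{Corollary}
\label{cor:time}
Let $\X^t=\S^t{\Q^t}^\top-\Q^t{\S^t}^\top$ with $\S^t,\Q^t\in\R^{N\times r}$, and let $\widehat\X^t$ be any skew-symmetric estimate of it. Support rounding applied to $\widehat\X^t$ returns a ranking $\widehat\pi^t$ with
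\[
\dis_{\X^t}(\widehat\pi^t)\le Cr^{25}\big(\nt(\X^t)+N\|\widehat\X^t-\X^t\|_F\big).
\]
\end{Corollary}

\section{Computational Limits}
\label{sec:hard}

One might hope that fixed rank allows exact optimization, or at least an approximation scheme as for tournaments. This hope fails at $r=2$, and hence at every larger $r$.

\begin{Theorem}
\label{thm:hard}
Let $\X$ be given in the form~\eqref{eq:model} with rational factors.
\begin{enumerate}
\item[(a)] For $r=1$, an optimal ranking can be found with $O(N\log N)$ arithmetic operations.
\item[(b)] For $r=2$, there is an $\varepsilon_0>0$ such that approximating $\nt(\X)$ within a factor $1+\varepsilon_0$ is NP-hard. Under the Exponential Time Hypothesis, no algorithm computes $\nt(\X)$ in time $2^{o(N)}$ times a polynomial in the input length.
\item[(c)] Computing $\nt(\X)$ is NP-hard even when
\[
\X=\bm s\one^\top-\one\bm s^\top+\bm u\bm v^\top-\bm v\bm u^\top
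\]
and $\bm s,\bm u,\bm v$ have integer entries bounded by a polynomial in $N$.
\end{enumerate}
\end{Theorem}

The proof is given in Appendix~\ref{app:hard}. Theorem~\ref{thm:main} and part (b) together show that the problem is APX-complete for every fixed $r\ge2$.

Part (a) is the classical fact that a polygon with prescribed edge vectors has the largest area when it is convex. We include it to locate the boundary. Part (b) follows the plan of the reduction of Amb\"uhl, Mastrolilli, Mutsanas and Svensson~\cite{ambuhl} from vertex cover to scheduling under interval orders, and it uses exponentially large entries. Part (c) uses a different reduction, which shows that exact optimization remains hard without such entries.

\section{Conclusions}
\label{sec:conc}

The low-rank model for non-transitive comparisons makes more than recovery possible. At every fixed rank, one linear program measures the non-transitivity, identifies comparisons whose removal eliminates it, and produces a ranking, all within a constant factor of optimal. From rank four on, this factor cannot be brought arbitrarily close to one unless $\mathrm P=\mathrm{NP}$.

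Several questions remain. The worst-case value of $W/\LP(\X)$ lies between $2r+1$ and $Cr^{25}$, and we have not determined it. A finer rounding might achieve a factor polylogarithmic in $r$. For time-varying matrices, it would also be useful to update the solution of~\eqref{eq:lp} without recomputing it.

\appendix

\section{An Inequality for Shortest Cycles}
\label{app:key}

Both theorems of Section~\ref{sec:main} follow from one proposition. Its proof uses two familiar devices: maximum-entropy distributions with prescribed marginals, as in~\cite{asadpour}, and the fact that a matrix close to the identity has high rank, as in~\cite{alon}.

Consider a loopless digraph on $[N]$ with arc lengths $\ell_e\ge0$, in which every cycle has length at least one. Call a cycle \emph{tight} if its length is exactly one. Fix a set $R$ of arcs of positive length, and put $k(\gamma)=|\gamma\cap R|$. Call an ordered pair $(u,v)$ of distinct vertices a \emph{chord} if $u$ and $v$ split some tight cycle into two paths that each contain at least two arcs of $R$. A chord need not be an arc.

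\begin{Proposition}
\label{prop:key}
Assign numbers $y_\gamma\ge0$ to the tight cycles, and put
\[
f_e=\sum_{\gamma\ni e}y_\gamma,\qquad\Phi=\sum_{e\in R}f_e=\sum_\gamma y_\gamma k(\gamma).
\]
Suppose that a matrix $\M$ of rank at most $d$, where $d\ge1$, satisfies
\begin{equation}
f_e\le2|M_e|\quad(e\in R),\qquad\sum_{\text{chords }(u,v)}|M_{uv}|\le5\Phi.
\label{eq:hyp}
\end{equation}
Then $\Phi\le Cd^{25}\sum_\gamma y_\gamma$.
\end{Proposition}

We assume $\Phi>0$ and divide the proof into six steps.

\medskip
\noindent{\bf (1) Choosing the packing.}
Every nonempty closed walk has length at least one, and one that is not a simple cycle has length at least two. This has two consequences.
\begin{enumerate}
\item[(G)] The segment of a tight cycle from $u$ to $v\ne u$ is a shortest path from $u$ to $v$. Otherwise, replacing it would give a closed walk of length less than one.
\item[(X)] Let $A,A'$ be paths from $u$ to $v\neq u$, and let $B,B'$ be paths from $v$ to $u$. If $AB$ and $A'B'$ are tight cycles, then so are $AB'$ and $A'B$, because the lengths of these two closed walks sum to two.
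\end{enumerate}
Since $\sum_\gamma y_\gamma=\sum_ef_e\ell_e$, the proposition depends on $\bm y$ only through the loads $f_e$. The nonnegative vectors on the tight cycles with these loads form a compact set. We may therefore assume that $\bm y$ maximizes $-\sum_\gamma y_\gamma\log y_\gamma$ on this set. In the situation of (X), we then have
\begin{equation}
y_{AB}\,y_{A'B'}=y_{AB'}\,y_{A'B}.
\label{eq:swap}
\end{equation}
This is trivial if $A=A'$ or $B=B'$. Otherwise the four cycles are distinct. If the left side were larger, moving a small mass $\delta$ from each cycle on the left to a cycle on the right would preserve all loads. The derivative of the objective would be
\[
\log\frac{(y_{AB}-\delta)(y_{A'B'}-\delta)}{(y_{AB'}+\delta)(y_{A'B}+\delta)}>0
\]
for all small $\delta>0$, contradicting maximality. The opposite inequality is excluded by symmetry.

\medskip
\noindent{\bf (2) Using the rank.}
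Fix a cycle $\gamma$ with $y_\gamma>0$. By~\eqref{eq:hyp}, $M_e\ne0$ for $e\in\gamma\cap R$. Call two such arcs $(i,j)$ and $(i',j')$ \emph{linked} if
\begin{equation}
|M_{ij'}M_{i'j}|\ge d^{-2}|M_{ij}M_{i'j'}|.
\label{eq:link}
\end{equation}
Any $d^2+1$ of these arcs, say $(i_a,j_a)$, include a linked pair. Indeed, the matrix with entries
\[
\frac{M_{i_aj_b}M_{i_bj_a}}{M_{i_aj_a}M_{i_bj_b}}
\]
has unit diagonal. It has rank at most $d^2$, being a rescaled entrywise product of two matrices of rank at most $d$. Without a linked pair it would be strictly diagonally dominant, and hence of rank $d^2+1$.

Call four arcs $e_1,e_2,e_3,e_4$ in cyclic order a \emph{cross} if $e_1,e_3$ are linked and $e_2,e_4$ are linked. On a set of arcs without a cross, the graph of linked pairs is outerplanar and hence $3$-colorable. Each color class has at most $d^2$ members, so the set has at most $3d^2$ members. It follows that any $6d^2$ arcs contain at least $3d^2$ crosses, since deleting one arc from each cross leaves a set without crosses. By averaging, in any set of at least $6d^2$ arcs, the fraction of quadruples that are crosses is at least
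\[
3d^2\Big/\binom{6d^2}{4}\ge\frac1{18d^6}.
\]

A \emph{marking} of $\gamma$ is a tuple $(e_1,e_2,e_3,e_4)$ of distinct arcs of $\gamma\cap R$ in cyclic order. We write $e_a=(i_a,j_a)$, with indices modulo four. A marking is \emph{good} if it is a cross and no two of its arcs are consecutive in $\gamma\cap R$. If $k=k(\gamma)\ge12d^2$, we can apply the last bound to $\lfloor k/2\rfloor$ pairwise non-consecutive arcs. Thus
\begin{equation}
\gamma\text{ has at least }ck^4/d^6\text{ good markings.}
\label{eq:good}
\end{equation}
For a good marking, each pair $(i_{a+2},j_a)$ is a chord. Moreover,~\eqref{eq:link} and~\eqref{eq:hyp} give
\begin{equation}
\prod_{a=1}^4|M_{i_{a+2}j_a}|\ge(2d)^{-4}\prod_{a=1}^4f_{e_a}.
\label{eq:prod}
\end{equation}

\medskip
\noindent{\bf (3) A random marked cycle.}
Fix $K\ge12d^2$, and put
\[
\Phi_K=\sum_{\gamma:\,K\le k(\gamma)<2K}y_\gamma k(\gamma).
\]
Our goal in steps (3) to (5) is to bound $\Phi_K$, so assume that it is positive. Give each marking of each tight cycle $\gamma$ the mass $y_\gamma\exp(-k(\gamma)/K)$. Let $\mu$ be the resulting probability distribution on marked cycles.

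For $e\in R$ and each index $a$, the total mass of the marked cycles with $e_a=e$ is
\[
\sum_{\gamma\ni e}y_\gamma\binom{k(\gamma)-1}{3}\exp(-k(\gamma)/K)\le K^3f_e,
\]
because $t^3/6\le\exp(t)$ for $t\ge0$. The total mass is therefore at most $K^3\Phi$. Let $\mathcal E$ be the event that $K\le k(\gamma)<2K$ and the marking is good. By~\eqref{eq:good}, its mass is at least $pK^3\Phi$, where
\begin{equation}
p=\frac{c_0\Phi_K}{d^6\Phi}
\label{eq:p}
\end{equation}
and $c_0>0$ is a numerical constant. Hence $\nu=\mu(\,\cdot\mid\mathcal E)$ satisfies
\begin{equation}
\nu\le\mu/p,\qquad\nu(e_a=e)\le\frac{f_e}{p\Phi}.
\label{eq:dom}
\end{equation}
From now on, $H$, $I$ and $\E$ refer to $\nu$ unless indicated otherwise. The second inequality in~\eqref{eq:dom} gives
\begin{equation}
H(e_a)\ge\log(p\Phi)-\E\log f_{e_a}.
\label{eq:arc}
\end{equation}
Jensen's inequality and the second condition in~\eqref{eq:hyp} give
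\begin{equation}
H(i_{a+2},j_a)\le\log(5\Phi)-\E\log|M_{i_{a+2}j_a}|.
\label{eq:chord}
\end{equation}

We also need a Markov property. Let $(U,V)$ be one of the pairs $(j_a,i_{a+2})$, $(i_a,i_{a+1})$ or $(j_a,j_{a+1})$. These two vertices are distinct, and they cut the marked cycle into two marked paths. For fixed values of $U$ and $V$, arrange the masses in a matrix indexed by these two marked paths. By (X), by~\eqref{eq:swap}, and by the additivity of $k$ along paths, all $2\times2$ minors of this matrix vanish. So under $\mu$, the two marked paths are independent given $(U,V)$.

Let $Y$ be a function of the first marked path and $Y'$ a function of the second. The chain rule for relative entropy shows that $I(Y;Y'\mid U,V)$ is at most the relative entropy of $\nu$ with respect to $\mu$. Thus, by~\eqref{eq:dom},
\begin{equation}
I(Y;Y'\mid U,V)\le\log(1/p).
\label{eq:markov}
\end{equation}

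\medskip
\noindent{\bf (4) The two ends of an arc share information.}
We claim that for $a\ne b$,
\begin{equation}
I(i_a;j_a\mid e_b)\ge\log(pK/10).
\label{eq:gain}
\end{equation}
For a given value of $e_b$, let $\phi(v)$ be the distance from $j_b$ to $v$, and define
\[
\rho(u,v)=\nu\big(\phi(u)<\phi(j_a)\le\phi(v)\ \big|\ e_b\big).
\]
Put $\rho=0$ for values of $e_b$ outside the support of $\nu$. Let $\gamma$ be a tight cycle through $e_b$. By (G), the intervals $(\phi(u),\phi(v)]$ associated with the other arcs $(u,v)$ of $\gamma\cap R$ are nonempty and disjoint. So the values of $\rho$ on these arcs sum to at most one.

Under $\mu$, given $\gamma$ and $e_b$, the other three marks form a uniformly random triple. Each arc therefore equals $e_a$ with probability at most $3/(k(\gamma)-1)$. Together with~\eqref{eq:dom}, this yields
\[
\E\rho(i_a,j_a)\le\frac1p\,\E_\mu\big[\rho(i_a,j_a)\,1_{\{k(\gamma)\ge K\}}\big]\le\frac{3}{p(K-1)}=:\sigma.
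\]

Let $\widetilde\nu$ be the law of $(e_b,i_a,j_a)$ obtained from $\nu$ by making $i_a$ and $j_a$ conditionally independent given $e_b$. By the definition of $\rho$, for every $t\ge0$,
\[
\widetilde\nu\big(\phi(i_a)<\phi(j_a),\ \rho(i_a,j_a)\le t\ \big|\ e_b,i_a\big)\le t.
\]
Hence the function $g=1_{\{\phi(i_a)<\phi(j_a)\}}\exp(-\rho(i_a,j_a)/\sigma)$ satisfies
\[
\E_{\widetilde\nu}\,g\le\int_0^\infty t\,\sigma^{-1}\exp(-t/\sigma)\,dt=\sigma.
\]
Under $\nu$ the indicator always equals one, so $\E\log g\ge-1$. Jensen's inequality now gives
\[
I(i_a;j_a\mid e_b)=\E\log\frac{\nu(e_b,i_a,j_a)}{\widetilde\nu(e_b,i_a,j_a)}\ge\E\log g-\log\E_{\widetilde\nu}\,g\ge-1-\log\sigma.
\]
Since $K\ge12$, this proves~\eqref{eq:gain}.

\medskip
\noindent{\bf (5) Chords have more entropy than arcs.}
For any four discrete random variables, the quantity
\begin{equation}
H(Y_1,Y_2)+H(Y_3,Y_4)+I(Y_1;Y_2\mid Y_3,Y_4)+I(Y_3;Y_4\mid Y_1,Y_2)
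\label{eq:four}
\end{equation}
does not depend on how they are paired. It equals the sum of the entropies of the four triples minus $2H(Y_1,Y_2,Y_3,Y_4)$.

We apply this identity four times. In each application, the two pairs on the left cross each other on the cycle, so~\eqref{eq:markov} bounds both of their information terms. On the right, we discard the information terms in the first two lines and use~\eqref{eq:gain} in the last two:
\begin{align*}
H(j_1,i_3)+H(j_2,i_4)+2\log(1/p)&\ge H(j_1,j_2)+H(i_3,i_4),\\
H(j_3,i_1)+H(j_4,i_2)+2\log(1/p)&\ge H(j_3,j_4)+H(i_1,i_2),\\
H(i_1,i_2)+H(j_1,j_2)+2\log(1/p)&\ge H(e_1)+H(e_2)+2\log(pK/10),\\
H(i_3,i_4)+H(j_3,j_4)+2\log(1/p)&\ge H(e_3)+H(e_4)+2\log(pK/10).
\end{align*}
Adding the four lines gives
\[
\sum_{a=1}^4H(i_{a+2},j_a)\ge\sum_{a=1}^4H(e_a)+4\log(p^3K/10).
\]
By~\eqref{eq:chord} and~\eqref{eq:prod}, the left side is at most $4\log(10d\Phi)-\sum_a\E\log f_{e_a}$. By~\eqref{eq:arc}, the right side is at least $4\log(p^4K\Phi/10)-\sum_a\E\log f_{e_a}$. We conclude that $p^4K\le100d$. In view of~\eqref{eq:p}, this says
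\begin{equation}
\Phi_K\le C_1\,(d^{25}/K)^{1/4}\,\Phi.
\label{eq:tail}
\end{equation}

\medskip
\noindent{\bf (6) Summing over $K$.}
Take $K_0=C_2d^{25}$ with $C_2\ge12$ sufficiently large. Summing~\eqref{eq:tail} over $K=K_0,2K_0,4K_0,\dots$ shows that cycles with $k(\gamma)\ge K_0$ contribute at most $\Phi/2$ to $\Phi$. The other cycles contribute at most $K_0\sum_\gamma y_\gamma$. Hence $\Phi\le2K_0\sum_\gamma y_\gamma$. \qed

\section{Proofs of the Ranking Guarantees}
\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We express the weight of the support through complementary slackness, a device also used in~\cite{kriv}. Let $\bm y$ be an optimal packing, and take $\ell_e=x_e$. Then $\bm y$ is supported on tight cycles, $\sum_\gamma y_\gamma=\LP(\X)$, and $f_e=w_e$ whenever $x_e>0$.

We may assume $W>4\eta$. Let
\[
R=\{e:\ x_e>0,\ w_e\le2|M_e|\}.
\]
Every other arc with $x_e>0$ satisfies $w_e<2(w_e-|M_e|)$, so these arcs have total weight at most $2\eta$. Therefore $\Phi\ge W/2$.

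If a chord $(u,v)$ is an arc, then by (G) its length is at least that of a path containing an arc of $R$. So it has $x_{uv}>0$. The reverse of a chord is also a chord, and hence
\[
\sum_{\text{chords}}|M_{uv}|\le\sum_{\text{chords}}|X_{uv}|+\eta\le2W+\eta\le5\Phi.
\]
Proposition~\ref{prop:key} gives $W\le2\Phi\le Cd^{25}\LP(\X)$. For the last assertion, take $\M=\X$ and $d=2r$, and use~\eqref{eq:chain}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:short}]
Put $\varepsilon=1/(2N)$, and replace the cycle constraints in~\eqref{eq:lp} by $\sum_{e\in\gamma}(x_e+\varepsilon)\ge1$. Let $\bm x$ be optimal for this program. Since $2\bm x$ is feasible for~\eqref{eq:lp}, the optimal value is at least $\LP(\X)/2$. The dual program maximizes $\sum_\gamma(1-\varepsilon|\gamma|)y_\gamma$ over cycle packings. So an optimal dual solution $\bm y$ has $\sum_\gamma y_\gamma\ge\LP(\X)/2$.

Take $\ell_e=x_e+\varepsilon$ and $\M=\X$, and let $R$ consist of all arcs. By complementary slackness, $\bm y$ is supported on tight cycles. By (G), an arc $e$ that is a chord has $\ell_e\ge2\varepsilon$. Hence $x_e>0$ and $f_e=w_e$. It follows that $\sum_{\text{chords}}|X_{uv}|\le2\Phi$, and~\eqref{eq:hyp} holds. Proposition~\ref{prop:key} gives
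\[
\sum_\gamma y_\gamma|\gamma|\le Cr^{25}\sum_\gamma y_\gamma.
\]
At least half of the value of $\bm y$ thus lies on cycles with at most $2Cr^{25}$ arcs. Restricting $\bm y$ to them proves the first assertion.

A set of arcs that meets all these cycles has weight at least the value of the restricted packing. So $b\ge\LP(\X)/4$, and Theorem~\ref{thm:main} proves the second assertion.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:time}]
Put $\delta=\|\widehat\X^t-\X^t\|_1\le N\|\widehat\X^t-\X^t\|_F$. Apply Theorem~\ref{thm:main} to $\widehat\X^t$ with $\M=\X^t$, for which $\eta\le\delta$. By~\eqref{eq:lip}, we have $\LP(\widehat\X^t)\le\nt(\X^t)+\delta/2$ and $\dis_{\X^t}(\widehat\pi^t)\le W+\delta/2$. The claim follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:hard}}
\label{app:hard}

\noindent{\bf Part (a).}
Write $X_{ij}=\det(\bm z_i,\bm z_j)$ with $\bm z_i\in\R^2$, and assume $\X\ne0$. Add an item $\bm z_0=-\sum_i\bm z_i$. The agreement of an order of the $N+1$ items is twice the signed area of the closed polygon with these successive edge vectors. It is invariant under cyclic shifts, and it equals the agreement on the original items when $\bm z_0$ comes first. Zero vectors can be ignored.

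Take an optimal order, and let $P$ be the convex hull of its partial sums. If item $i$ is inserted after items with sum $\bm p$, its contribution to the agreement is $2\det(\bm p,\bm z_i)$. By optimality, its edge maximizes $\det(\cdot,\bm z_i)$ over $P$. Every edge therefore runs counterclockwise along the boundary of $P$, and the polygon goes around $P$ some number $m\ge1$ of times.

Sorting the vectors by angle produces a translate of $mP$, whose area $m^2\operatorname{area}(P)$ is at least $m\operatorname{area}(P)$. So it is optimal to sort by angle and shift $\bm z_0$ to the front.

\medskip
\noindent{\bf Part (b).}
Let $G=([n],E)$ be a graph, and let $\vc(G)$ be the size of its smallest vertex cover. We create $N=2n+|E|$ items, each an interval $[l_a,h_a]$ with $l_a<h_a$:
\[
v^0=[3v-1,3v],\quad v^1=[3v,3v+1]\quad(v\in[n]),\qquad z_{uv}=[3u+1,3v-1]\quad(uv\in E,\ u<v).
\]
Put $B=10N^2$ and $g(t)=2B^t-B^{2t}$, and define
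\[
X_{ab}=g(l_b-h_a)-g(l_a-h_b).
\]
This has the form~\eqref{eq:model} with rows $\S_{a:}=(2B^{-h_a},-B^{-2h_a})$ and $\Q_{a:}=(B^{l_a},B^{2l_a})$. The entries have polynomially many bits.

We have $g(0)=1$, $g(t)\le-B$ for $t\ge1$, and $0<g(t)\le2/B$ for $t\le-1$. The two arguments of $g$ in $X_{ab}$ have a negative sum. So there are three kinds of arcs:
\begin{itemize}
\item If $h_a=l_b$, there is a \emph{unit} arc $a\to b$, of weight between $1-2/B$ and $1$.
\item If $h_a<l_b$, there is a \emph{heavy} arc $b\to a$, of weight at least $B$.
\item All other arcs are \emph{light}, of weight at most $2/B$.
\end{itemize}
The unit arcs are exactly $v^0\to v^1$ and $u^1\to z_{uv}\to v^0$. Form a graph $G'$ whose vertices are the unit arcs, two being adjacent when the head of one is the tail of the other. This is $G$ with every edge replaced by a path of three edges, so $\vc(G')=|E|+\vc(G)$.

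Two consecutive unit arcs $a\to b\to a'$ form a triangle with the heavy arc $a'\to a$. A ranking that violates no heavy arc must therefore violate a vertex cover of $G'$.

Conversely, delete a vertex cover of $G'$ and all light arcs. Heavy arcs move strictly to the left, so they form no cycle by themselves. On any remaining cycle, each unit arc $a\to b$ is followed by one or more heavy arcs and then by a unit arc $a'\to b'$. This forces $h_{a'}<l_b=h_a$, which cannot hold all the way around. So the remaining graph is acyclic.

Since $B>\vc(G')+1$, an optimal ranking violates no heavy arc. Accounting for errors of at most $2/B$ per pair, we obtain
\[
\big|\nt(\X)-|E|-\vc(G)\big|\le1/10.
\]
On graphs of maximum degree three, $|E|\le3\vc(G)$, and it is NP-hard to approximate $\vc(G)$ within some constant greater than one~\cite{alimonti}. This proves the first assertion. Under the Exponential Time Hypothesis, $\vc(G)$ cannot be computed in time $2^{o(n+|E|)}$~\cite{ipz}, which proves the second.

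\medskip
\noindent{\bf Part (c).}
Let $G=([n],E)$ have at least one edge. For $e=uv\in E$, write
\[
p_e(t)=(t-u)^2(t-v)^2=t^4-a_et^3+b_et^2-c_et+u^2v^2,
\]
so that $a_e=2(u+v)$, $b_e=u^2+4uv+v^2$ and $c_e=2uv(u+v)$. Put $\Delta=10n^4$ and $T=Cn^5$ for a large integer $C$. We represent items by vectors in $\R^4$, and define $\X$ by the form
\[
\omega(\bm z,\bm z')=z_1z_2'-z_2z_1'+z_3z_4'-z_4z_3'.
\]
There are two \emph{vertex items} for each $v\in[n]$, and one \emph{edge item} for each $e\in E$:
\begin{align*}
v^+&=\big(T^3,\ 2T^3v+1,\ 2T^2v^3,\ 2T^2(v^4-\Delta)\big),\\
v^-&=\big(T^3,\ 2T^3v,\ -2T^2v^3,\ -2T^2(v^4-\Delta)\big),\\
\bm z_e&=(b_e,\ c_e,\ T,\ Ta_e).
\end{align*}

For $v<v'$, the comparison of an item of $v$ with an item of $v'$ is $2T^6(v'-v)+O(T^4n^7)\ge T^6$. All other comparisons have total weight $O(T^3n^7)<T^6$. So an optimal ranking lists the pairs $\{v^+,v^-\}$ in increasing order of $v$. Let $U$ be the set of vertices $v$ for which $v^+$ is above $v^-$. Since $\omega(v^+,v^-)=-T^3$, the comparisons among vertex items contribute a constant minus $2T^3|U|$ to the agreement.

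Comparisons between two edge items have total weight $O(T^2n^5)$. Up to this error, each edge item may be placed independently. If the vertex items above $\bm z_e$ have sum $\bm p$, then $\bm z_e$ contributes $2\omega(\bm p,\bm z_e)$ plus a constant. When the last of these vertex items is $t^+$ with $t\in U$, direct calculation gives
\[
\omega(\bm p,\bm z_e)=2T^3\big(\Delta+u^2v^2-c_e/2-p_e(t)\big)+O(n^3).
\]
The expression in parentheses is at least $8n^4$. At any other position,
\[
\omega(\bm p,\bm z_e)\le2T^3\cdot4n^4+O(n^3).
\]
In particular, $U=\emptyset$ is not optimal. For an explicitly computable number $A_0$, we obtain
\[
\max_\pi\agr_{\X}(\pi)=A_0-2T^3\min_{U\ne\emptyset}\Big(|U|+2\sum_{e\in E}\min_{t\in U}p_e(t)\Big)+O(T^2n^5).
\]
The inner minimum is zero if $U$ covers $e$, and at least one otherwise. Hence the outer minimum equals $\vc(G)$. For large $C$, the error term is less than $T^3/4$ in absolute value, so the maximum agreement determines $\vc(G)$.

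It remains to put $\X$ in the required form. Every first coordinate is a positive integer of polynomial size. Replace each item $\bm z$ by $z_1$ copies of $\bm z/z_1$. Copies of the same item have zero mutual comparisons, so they can all be moved to the position of the best one without decreasing the agreement. Merging them one class at a time shows that the maximum agreement is unchanged.

All first coordinates now equal one. So the new matrix is $\bm s\one^\top-\one\bm s^\top+\bm u\bm v^\top-\bm v\bm u^\top$, where $-\bm s$, $\bm u$ and $\bm v$ collect the second, third and fourth coordinates. Finally, multiply $\bm s$ by $L^2$, multiply $\bm u$ and $\bm v$ by $L$, and round to integers. This multiplies every agreement by $L^2$, up to an error of at most $L$ times a polynomial in $n$. For a sufficiently large $L$ of polynomial size, the maximum agreement, and hence $\nt(\X)$, still determines $\vc(G)$. \qed

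\end{document}
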